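# The Least Second Derivative Information for r-Step Superlinear Convergence in Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider problems with $n$ variables and $m<n$ independent equality constraints, near a solution that satisfies the second order sufficiency condition. We ask how many real numbers must be stored in order that $r$ evaluations of functions and gradients reduce the error superlinearly from every nearby starting point. The numbers have to depend continuously on the constraint gradients and the Lagrangian Hessian at the solution, which range over a compact set that includes a ball of Hessians. For variable metric methods whose matrices and step lengths are fixed by these numbers and the constraint gradients, we find the exact answer for all $n$, $m$ and $r$. It is within $n-m$ of $n^2/(2r)-m^2/2$ when $rm\le n$, and within $n-m$ of $(n-m)^2/(2r-2)$ otherwise. It is attained by a block diagonal reduced matrix, even when the Hessian is dense. We also prove that no deterministic first derivative method of any other kind can save more than $n-m$ numbers.

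## 1. Introduction

We study the local solution of the problem

$$\text{minimize } F(x),\quad x\in\mathbb R^n,\qquad \text{subject to } c_i(x)=0,\quad i=1,\dots,m, \tag{1.1}$$

where all functions are twice continuously differentiable and $p=n-m\ge1$. Let $N(x)$ be the $n\times m$ matrix of constraint gradients, let $x^*$ be a Kuhn–Tucker point, and let $G^*$ be the Hessian of the Lagrangian there. We assume that $N^*=N(x^*)$ has full rank, the variables being ordered so that its last $m$ rows are independent. We also assume that $G^*$ is positive definite on the null space of $N^{*T}$.

An iteration of a variable metric method finds the vector $d_k$ that minimizes

$$d^T\nabla F(x_k)+\tfrac12 d^TB_kd\qquad\text{subject to}\qquad c(x_k)+N(x_k)^Td=0, \tag{1.2}$$

and it sets

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0. \tag{1.3}$$

Here $B_k$ is symmetric, and is positive definite on the null space of $N(x_k)^T$.

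A main conclusion of Powell [17] is that constraints reduce the second derivative information that fast convergence requires. He regards the constraint gradients as known, requires $B_k$ to be chosen without reference to $d_k$, and counts the conditions on $B_k$. He finds that $\frac12[n(n+1)-m(m+1)]$ numbers give superlinear convergence in one step, and that the $\frac12p(p+1)$ elements of the reduced Hessian give it in two steps. Earlier forms of these convergence theorems are in Boggs, Tolle and Wang [2] and Powell [16].

The second count underlies the reduced Hessian methods (see Nocedal and Overton [15], for example). Byrd [4] and Yuan [19] show that such methods can need both steps, and Biegler, Nocedal and Schmid [1] estimate the missing cross term. At the other extreme, when $m=0$, restarted conjugate gradients converge quadratically in $n$ line searches without any matrix (Cohen [5]). These results do not say how much information is necessary, or what happens between the extremes. We answer both questions.

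Let $\mathcal K$ be a compact set of pairs $(N^*,G^*)$ that satisfy our assumptions. We suppose that, for some $N_0$, it contains $(N_0,G)$ for all $G$ in a ball of symmetric matrices, which may be arbitrarily small. We consider all problems whose pair is in $\mathcal K$.

A *method with $q$ stored numbers* consists of a continuous map $\varphi:\mathcal K\to\mathbb R^q$ and of deterministic rules that generate $x_2,x_3,\dots$ from $x_1$. The point $x_{k+1}$ may be any function of $\varphi(N^*,G^*)$, of $x_1,\dots,x_k$, and of the values and first derivatives of $F$ and $c$ at these points. The rules need not be continuous, and their working space is unlimited. Continuity of $\varphi$ prevents several numbers from being packed into the digits of one.

We call the method a *variable metric method* if it has the form (1.2)–(1.3), where $B_k$ and $\alpha_k$ depend only on $k$, the stored numbers and $N(x_k)$. This definition expresses the point of view of Powell's counts. Methods that revise $B_k$ from gradient differences belong to the general class.

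A method is *$r$-step superlinear* if, for each problem, the limits

$$x_k\to x^*\quad(k\le r),\qquad \|x_{r+1}-x^*\|/\|x_1-x^*\|\to0 \tag{1.4}$$

hold as $x_1\to x^*$. Repeating the cycle of $r$ steps then gives local convergence, and the points that end the cycles converge Q-superlinearly.

For fixed $m$ and $r$ we define

$$Q(s)=\sum_{i\ge0}\,[\,s-ir+\min(i,m)\,]_+ , \tag{1.5}$$

where $[a]_+=\max(a,0)$. Sections 2 and 3 prove that *the least number of stored numbers in an $r$-step superlinear variable metric method is exactly $Q(p)$*. Section 4 proves that *every $r$-step superlinear method needs at least $Q(p-r+1)\ge Q(p)-p$ numbers*. By comparing the sum (1.5) with its integral, we find that the least number in either class is within $p$ of

$$\frac{n^2}{2r}-\frac{m^2}{2}\quad\text{if } rm\le n,\qquad\qquad \frac{(n-m)^2}{2(r-1)}\quad\text{if } rm\ge n. \tag{1.6}$$

When $r=1$, $Q(p)$ is Powell's first count, which is therefore optimal among all methods. When $r=2$, $Q(p)$ equals his second count if and only if $2m\ge n-1$. With fewer constraints, the reduced Hessian holds more information than a two-step cycle needs. For example, if $n=100$ and $m=20$, then the reduced Hessian has 3240 independent elements, while $Q(p)$ is 4840, 2340, 840 and 396 for $r=1,2,5$ and $10$.

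There is related work on linear equations. The block Hankel factorization of Eberly, Giesbrecht, Giorgi, Storjohann and Villard [7] allows a system to be solved from $O(n^2/r)$ stored numbers and $O(r)$ matrix–vector products, which is the order of magnitude of (1.6) when $m=0$. Lower bounds on the number of products without stored information are given by Braverman, Hazan, Simchowitz and Woodworth [3] and by Dereziński, Epperly and Meyer [6]. Marsden, Sharan, Sidford and Valiant [12] relate memory to evaluations in nonsmooth convex minimization. We know of no earlier sharp count for general $r$, with or without constraints.

## 2. Block Diagonal Matrices

In this section we construct a method with $Q(p)$ stored numbers. For $x$ near $x^*$ we define

$$T(x)=\begin{pmatrix} I_p\ \ 0\\ N(x)^T\end{pmatrix},\qquad T(x)^{-1}=\big(Z(x)\ \ Y(x)\big),\qquad g(x)=Z(x)^T\nabla F(x), \tag{2.1}$$

where $Z(x)$ has $p$ columns. We write $x-x^*=Z(x^*)v+Y(x^*)u$, and we let $A=Z^TG^*Z$ and $C=Z^TG^*Y$, with $Z$ and $Y$ evaluated at $x^*$. Because $Z(x)^TN(x)=0$, we may replace $F$ by the Lagrangian in the definition of $g$. Hence

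$$c(x)=u+o(\|x-x^*\|),\qquad g(x)=Av+Cu+o(\|x-x^*\|). \tag{2.2}$$

The solution of (1.2) is

$$d_k=-Z(Z^TB_kZ)^{-1}\,[\,g-Z^TB_kYc\,]-Yc, \tag{2.3}$$

where all functions are evaluated at $x_k$.

If $Z^TB_kZ=\lambda D$, then, to first order, a unit step from a feasible point multiplies $v$ by $I-\lambda^{-1}D^{-1}A$. It therefore removes a whole eigenspace of $D^{-1}A$ when $\lambda$ is an eigenvalue. This suggests that we seek a matrix $D$ with few free elements, such that $D^{-1}A$ has only $r$ eigenvalues, all known in advance.

Block preconditioners with few eigenvalues are familiar for saddle point matrices (Murphy, Golub and Wathen [13]). It is also known that prescribing an eigenvalue of multiplicity $s$ imposes $\frac12s(s+1)$ conditions (see Friedland, Nocedal and Overton [8]). The following lemma meets these conditions by one diagonal block of order $s$.

**Lemma 1.** Let $A$ range over a compact set of positive definite $p\times p$ matrices, partitioned into blocks of sizes $p_1,\dots,p_r\ge0$. For every sufficiently small $t>0$ there exist a positive definite block diagonal matrix $D$ and $p\times p_j$ matrices $K_j$, all continuous in $A$, such that the $j$-th block of $K_j$ is the identity and

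$$AK_j=t^{\,j-1}DK_j,\qquad j=1,\dots,r. \tag{2.4}$$

*Proof.* We seek $D$ with diagonal blocks $t^{1-i}S_i$, where the $S_i$ are symmetric. Let $K_{ij}$ be the $i$-th block of $K_j$, so that $K_{jj}=I$. The block rows of (2.4) with $i\ne j$ can be written as

$$(AK_j)_i=t^{\,j-i}S_iK_{ij}\quad(i<j),\qquad t^{\,i-j}(AK_j)_i=S_iK_{ij}\quad(i>j). \tag{2.5}$$

These are linear equations for the blocks $K_{ij}$, $i\neq j$, with coefficients that are polynomial in $t$.

Suppose that $t=0$ and that every $S_i$ is nonsingular. Then $K_{ij}=0$ for $i>j$, and the remaining equations have a leading principal submatrix of $A$ as their matrix. Thus the system is nonsingular, and its solution is independent of $S=(S_1,\dots,S_r)$. It follows that (2.5) defines $K_j$ as a smooth function of $(A,S,t)$ near $t=0$.

The remaining block rows of (2.4) are

$$S_j=\Sigma_j(A,S,t),\qquad\text{where } \Sigma_j=(AK_j)_j. \tag{2.6}$$

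For $t\neq0$, equation (2.5) gives $\Sigma_j-S_j=K_j^T(A-t^{j-1}D)K_j$, so $\Sigma_j$ is symmetric. For $t=0$, $\Sigma_j$ is the $j$-th pivot block $S_j^0(A)$ of block Gaussian elimination, which is positive definite.

By compactness there is a radius, independent of $A$, such that the closed ball of this radius about $S^0(A)$ contains only positive definite blocks. The map $S\mapsto\Sigma(A,S,t)$ is constant when $t=0$. For small $t$ it is therefore a contraction of this ball into itself, uniformly in $A$. Its fixed point is continuous in $A$ and solves (2.6). □

The matrices $K_j$ do not have to be stored. In addition to $D$ we need only enough of $C$ to stop the initial constraint violation from contributing to the first eigenspace.

**Theorem 1.** For every $r\ge1$ there is an $r$-step superlinear variable metric method on $\mathcal K$ with $Q(p)$ stored numbers. Its step lengths are one, and its matrices are positive definite and have the form

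$$B_k=t^{\,k-1}\,T(x_k)^T\hat B\,T(x_k),\qquad k=1,\dots,r, \tag{2.7}$$

where the constant $t$ depends only on $\mathcal K$ and $r$. If the second derivatives of the problem are Lipschitz continuous, then $\|x_{r+1}-x^*\|=O(\|x_1-x^*\|^2)$.

*Proof.* We apply Lemma 1 to the reduced Hessians of $\mathcal K$, with block sizes that are chosen below. Let $\hat C$ be the $p\times m$ matrix whose first block row is $K_1^TC$ and whose other rows are zero. Then $K_1^T\hat C=K_1^TC$. We store the independent elements of $D$ and $\hat C$, and we put

$$\hat B=\begin{pmatrix}D&\hat C\\ \hat C^T& I+\hat C^TD^{-1}\hat C\end{pmatrix}.$$

By (2.2) and (2.3), the $k$-th step is differentiable at $x^*$, and its derivative is the map

$$u\mapsto0,\qquad v\mapsto v-t^{1-k}D^{-1}(Av+Cu)+D^{-1}\hat Cu. \tag{2.8}$$

When $k=1$, the image $v^+$ satisfies

$$K_1^TDv^+=K_1^T(D-A)v-K_1^T(C-\hat C)u=0 .$$

The columns of $K_1,\dots,K_r$ form a basis of eigenvectors of $D^{-1}A$, and $K_i^TDK_j=0$ for $i\ne j$. Hence $v^+$ is in the span of the columns of $K_2,\dots,K_r$.

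On the later steps $u=0$, so (2.8) multiplies $v$ by $I-t^{1-k}D^{-1}A$, which preserves each eigenspace and annihilates $K_k$. The product of the $r$ derivatives is therefore zero, which gives (1.4). With Lipschitz second derivatives all the remainders are of second order.

The number of stored numbers is

$$mp_1+\sum_{j=1}^r\tfrac12p_j(p_j+1). \tag{2.9}$$

Successive unit increases of $p_1$ cost $m+1,m+2,\dots$, and those of any other $p_j$ cost $1,2,\dots$. We select the $p$ cheapest increases. The number of available increases that cost at most $i$ is $ir-\min(i,m)$. Hence $[p-ir+\min(i,m)]_+$ of the selected ones cost more than $i$. Summing over $i\ge0$ shows that (2.9) equals $Q(p)$. □

## 3. The Lower Bound for Variable Metric Methods

The reduced matrices of Theorem 1 are multiples of one another. A general variable metric method may use $r$ unrelated matrices, and then its steps have no common eigenvectors. We show that this freedom saves nothing.

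Here and in Section 4 we use the following properties of the topological dimension of a nonempty compact metric space $\mathcal S$ (Hurewicz and Wallman [10]).

- **(D1)** A continuous map from $\mathcal S$ to $\mathbb R^k$ has a nonempty level set of dimension at least $\dim\mathcal S-k$.
- **(D2)** If $\mathcal S$ has finite dimension and is a countable union of closed sets, then one of them has dimension $\dim\mathcal S$.
- **(D3)** Subsets of $\mathbb R^k$ have dimension at most $k$, and a ball has dimension $k$.

It follows that the ball of Hessians in $\mathcal K$ has a compact subset $\mathcal S_0$ on which $\varphi(N_0,\cdot)$ is constant and which satisfies

$$\dim\mathcal S_0\ \ge\ \tfrac12n(n+1)-q. \tag{3.1}$$

One fixed set of rules must serve every Hessian in $\mathcal S_0$, so we need an upper bound on the dimension of such a set.

For a variable metric method, $\mathcal S_0$ satisfies polynomial equations, which we study over the complex numbers. Besides the theorem on the dimension of fibres, we use three standard facts of algebraic geometry (see Harris [9] for the complex theory).

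- The dimension of a cone defined by homogeneous equations is upper semicontinuous in their coefficients.
- The zero set of polynomials of degree at most $r$ has dimension no greater than the zero set of their parts of degree $r$.
- The real points of a complex variety have topological dimension at most its complex dimension.

Given complex symmetric $p\times p$ matrices $H_1,\dots,H_{r-1}$ and $A$, we put

$$\Pi_0=H_0=I,\qquad \Pi_j=AH_{j-1}\Pi_{j-1},\quad j=1,\dots,r. \tag{3.2}$$

For integers $\nu=(\nu_1,\dots,\nu_r)$, with the convention $\nu_0=0$, we define

$$\Psi(\nu)=\sum_{i\ge0}\ \max_{0\le j\le r}(\nu_j-ij). \tag{3.3}$$

When all the $H_j$ are the identity and $A$ is nilpotent, the next lemma reduces to the known dimensions of orbits of symmetric nilpotent matrices (Kostant and Rallis [11]). We need it for unrelated $H_j$.

**Lemma 2.** If $H_1,\dots,H_{r-1}$ are symmetric and nonsingular, then the cone

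$$\{A:\ \operatorname{rank}\Pi_j\le p-\nu_j,\ \ j=1,\dots,r\} \tag{3.4}$$

is empty or has codimension at least $\Psi(\nu)$ in the space of complex symmetric matrices.

*Proof.* We use induction on $p$, the case $p=0$ being trivial. Since $\Psi$ is monotone, it suffices to bound the codimension of the set $\mathcal Y$ on which the nullity of each $\Pi_j$ is exactly $\nu_j$. We suppose that $\mathcal Y$ is nonempty. Then $\nu_j\le j\nu_1$, so only the terms of (3.3) with $i<\nu_1$ can be nonzero. In particular we may assume $\nu_1\ge1$.

Consider the pairs $(A,[w])$, where $A\in\mathcal Y$, $[w]$ is a point of the projective space $\mathbb P^{p-1}$, and $Aw=0$. They form a set of dimension $\dim\mathcal Y+\nu_1-1$.

For fixed $w$, let the $p-1$ columns of $E$ be a basis of $\{y:w^Ty=0\}$. Then $A=EA'E^T$ for a unique symmetric $A'$. Moreover $\Pi_j=E\,\Pi_j'E^T$ for $j\geq1$, where $\Pi_j'$ is formed from $A'$ and the matrices $H_j'=E^TH_jE$. Thus $A'$ is in the cone

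$$\mathcal X_w=\{A':\ \operatorname{rank}\Pi'_j\le (p-1)-(\nu_j-1),\ \ j=1,\dots,r\}.$$

The matrix $H_j'$ is singular only if $w^TH_j^{-1}w=0$, and then its nullity is one. We call $[w]$ exceptional if some $H_j'$ is singular. The exceptional points form a set of dimension at most $p-2$.

The spaces of $A$ and $A'$ differ in dimension by $p$. Counting the pairs by their second member therefore gives

$$\operatorname{codim}\mathcal Y\ \ge\ \min(\nu_1+\gamma_1,\ \nu_1+1+\gamma_2), \tag{3.5}$$

where $\gamma_1$ and $\gamma_2$ are the least codimensions of $\mathcal X_w$ at ordinary and exceptional points respectively.

At ordinary points the induction hypothesis applies. Lowering $\nu_1,\dots,\nu_r$ by one lowers each nonzero term of (3.3) by at most one. Hence $\gamma_1\ge\Psi(\nu)-\nu_1$, and it remains to prove

$$\gamma_2\ge\Psi(\nu)-\nu_1-1. \tag{3.6}$$

Let $[w]$ be exceptional, which implies $p\ge2$. A symmetric form of nullity at most one is nonsingular on a generic hyperplane. We may therefore choose $E$ so that the leading submatrix $H_j''$ of order $p-2$ of every $H_j'$ is nonsingular.

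Multiplying the last column of $E$ by $\varepsilon\ne0$ does not alter the dimension of $\mathcal X_w$, and by semicontinuity the dimension cannot fall at $\varepsilon=0$. It is thus sufficient to treat the case $H_j'=\operatorname{diag}(H_j'',0)$. We write

$$A'=\begin{pmatrix}A''&y\\ y^T&\eta\end{pmatrix},$$

and we form $\Pi_j''$ from $A''$ and the $H_j''$. For $j\ge1$, the first $p-2$ columns of $\Pi_j'$ are

$$\begin{pmatrix}\Pi_j''\\ y^TH_{j-1}''\Pi_{j-1}''\end{pmatrix}. \tag{3.7}$$

Consider the part of $\mathcal X_w$ on which the matrices $\Pi_j''$ have given nullities $\mu_j$, where $\mu_0=0$. The rank conditions imply $\mu_j\ge\nu_j-2$. Call an index $j\ge1$ tight if equality holds.

For a tight index, the last row of (3.7) is a combination of the other rows. Hence $y^T$ annihilates $H''_{j-1}\Pi''_{j-1}(\ker\Pi_j'')$, which is a space of dimension $\mu_j-\mu_{j-1}$. Let $\rho$ be the largest of these dimensions over the tight indices, or zero if there are none. By the induction hypothesis for $A''$, this part of $\mathcal X_w$ has codimension at least $\Psi(\mu)+\rho$.

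Finally we compare $\Psi(\mu)$ with $\Psi(\nu)$. Each term of (3.3) falls by at most two when $\nu$ is replaced by $\mu$. If $i>\rho$, it falls by at most one. This is clear if the index $j$ that maximizes $\nu_j-ij$ is not tight, and otherwise we have

$$\mu_{j-1}-i(j-1)\ \ge\ \nu_j-2-\rho+i-ij\ \ge\ \nu_j-ij-1 .$$

Since at most $\nu_1$ terms can fall, we obtain $\Psi(\mu)\ge\Psi(\nu)-\nu_1-(\rho+1)$. This proves (3.6), and the lemma follows from (3.5). □

**Theorem 2.** Every $r$-step superlinear variable metric method on $\mathcal K$ has at least $Q(p)$ stored numbers.

*Proof.* We apply the method to $F(x)=\frac12x^TGx$ and $c(x)=N_0^Tx$, where $G\in\mathcal S_0$. The matrices $B_k$ and the step lengths $\alpha_k$ are independent of $G$ and $x_1$. Equation (2.3) gives

$$u_{k+1}=(1-\alpha_k)u_k,\qquad v_{k+1}=v_k-R_k[Av_k+(C-Z^TB_kY)u_k],$$

where $R_k=\alpha_k(Z^TB_kZ)^{-1}$ is symmetric and nonsingular. Hence $v_{r+1}$ is a linear function of $(v_1,u_1)$, and (1.4) requires the matrix of this function to vanish.

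The elements of that matrix are polynomials of degree at most $r$ in $(A,C)$. Its part of degree $r$ is

$$(-1)^rR_rAR_{r-1}\cdots AR_1\,(A\ \ C). \tag{3.8}$$

We put $H_j=R_{r-j}$ for $1\le j<r$ and take transposes. The complex zeros of (3.8) are then the solutions of

$$\Pi_r=0,\qquad C^TR_1\Pi_{r-1}=0 .$$

Consider the solutions for which $\Pi_{r-1}$ has rank $s$. For each $A$, the second equation imposes $ms$ independent linear conditions on $C$. Lemma 2, with $\nu_r=p$ and $\nu_{r-1}=p-s$, shows that these solutions have codimension at least

$$ms+\sum_{i\ge0}\big[\,p-ir+[i-s]_+\big]_+ . \tag{3.9}$$

Let the positive terms of $Q(p)$ be those with $i<i_0$. Then $Q(p)$ exceeds the sum in (3.9) by at most

$$\sum_{i<i_0}\big\{\min(i,m)-\min([i-s]_+,m)\big\}\ \le\ ms,$$

because the left hand side telescopes to at most $s$ terms that are each at most $m$. Thus (3.9) is at least $Q(p)$ for every $s$.

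The blocks $A$, $C$ and $Y^TGY$ are linear coordinates for $G$. It follows that $\dim\mathcal S_0\le\frac12n(n+1)-Q(p)$, and (3.1) gives $q\ge Q(p)$. □

## 4. The Lower Bound for Arbitrary Methods

We now allow any rules for generating the points. The idea of the proof is that $r$ evaluations of a quadratic reveal its Hessian along only $r-1$ directions. A method that succeeds also knows the step to the solution, and hence it knows the reduced gradient change along one more direction. This extra knowledge has to come from the stored numbers, and different starting points use different parts of them.

The idea is modelled on Yao's [18] counting argument for inverting a permutation with stored advice. We combine it with a resisting oracle in the manner of Nemirovski and Yudin [14], and we count dimensions instead of bits.

One difficulty is that (1.4) is only a limit, and is assumed for each problem separately. We begin by deducing a uniform statement from it.

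Throughout this section $c(x)=N_0^Tx$, $\mathcal Z$ is the null space of $N_0^T$, and the stored numbers have the value that they take on $\mathcal S_0$. We run the resulting rules on quadratics whose Hessians $G$ are close to $\mathcal S_0$, extending the rules arbitrarily where they are undefined. Such a quadratic is determined by $G$ and by

$$\theta=(z,F(z),\lambda)\in\mathcal Z\times\mathbb R\times\mathbb R^m,$$

where $z$ is its constrained minimizer and $\lambda$ is the multiplier vector.

A run is a *$\delta$-failure of size $\sigma$* if, for some $k\le r$, we have $0<\|x_i-z\|\le\sigma$ for $i\le k$, and

$$\|x_{k+1}-z\|\ge\delta\quad\text{if }k<r,\qquad \|x_{r+1}-z\|\ge\delta\|x_1-z\|\quad\text{if }k=r .$$

A pair $(\theta,G)$ with $G\in\mathcal S_0$ is *$\delta$-bad* if, for every $\sigma>0$, some quadratic with parameters within distance $\sigma$ of $(\theta,G)$ has a $\delta$-failure of size $\sigma$. The $\delta$-bad pairs form a closed set.

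**Lemma 3.** If the method is $r$-step superlinear, then there exists $\theta_0$ such that $(\theta_0,G)$ is not $\delta$-bad for any $G\in\mathcal S_0$ and any $\delta>0$.

*Proof.* Suppose otherwise. Say that a compact set $\mathcal S\subset\mathcal S_0$ covers $\theta$ if $(\theta,G)$ is $\delta$-bad for some $G\in\mathcal S$. The covered points form a closed set. By Baire's theorem we may fix $\delta$ so that $\mathcal S_0$ covers an open ball $O_0$.

Suppose that $\mathcal S_{j-1}$ covers an open ball $O_{j-1}$. We express $\mathcal S_{j-1}$ as a finite union of compact sets of diameter at most $1/j$. One of them, $\mathcal S_j$ say, covers an open ball $O'\subset O_{j-1}$.

We can therefore choose a quadratic $F_j$, with $\theta_j\in O'$ and with Hessian $G_j$ within distance $1/j$ of $\mathcal S_j$, that has a $\delta$-failure of any prescribed size $\sigma_j$. Let $\eta_j>0$ be the least of the distances $\|x_i-z_j\|$, $i\le k$, in this failure. We take $\sigma_1=\frac12$ and $\sigma_j=\eta_{j-1}/20$ for $j>1$. We let $O_j$ be a ball about $\theta_j$ of radius at most $\eta_j^3$ whose closure is in $O'$.

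The pairs $(\theta_j,G_j)$ converge to a pair $(\theta,G)$ with $G\in\mathcal S_0$ and $\|\theta-\theta_j\|\le\eta_j^3$. Let $F_\infty$ be the limiting quadratic and $z$ its solution.

Choose smooth functions $\zeta_j$ that equal one for $\eta_j/2\le\|x-z\|\le2\sigma_j$ and vanish unless $\eta_j/4\le\|x-z\|\le4\sigma_j$. They can be chosen so that their derivatives of order $i\le2$ are $O(\|x-z\|^{-i})$, uniformly in $j$. Their supports are disjoint. We define

$$F=F_\infty+\sum_j\zeta_j\,(F_j-F_\infty).$$

The quadratic $F_j-F_\infty$ has Hessian $o(1)$, and its value and gradient at $z$ are $O(\eta_j^3)$. Hence the derivatives of order $i\le2$ of $F-F_\infty$ are $o(\|x-z\|^{2-i})$. Thus $F$ is twice continuously differentiable, and it has the solution $z$ with Hessian $G$.

This problem has the stored numbers that we fixed. Moreover $F=F_j$ near all the points that are evaluated in the $j$-th failure, so every one of these runs is reproduced. Since $\|z-z_j\|\le\eta_j^3$, they contradict (1.4). □

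**Theorem 3.** Every $r$-step superlinear method on $\mathcal K$ has at least $Q(p-r+1)$ stored numbers, and $Q(p-r+1)\ge Q(p)-p$.

*Proof.* Let $a_i$ be the terms of $Q(p)$. The second assertion holds because

$$Q(p)-Q(p-r+1)=\sum_i\min(r-1,a_i)\le\sum_i(a_i-a_{i+1})=p .$$

For the first assertion we may assume $r\le p$, since otherwise the bound is zero.

We maintain a subspace $W\subset\mathbb R^n$ and a nonempty compact set $\mathcal S\subset\mathcal S_0$ whose members all agree on $W$. The symmetric matrices with given action on $W$ form an affine space, so by (D3) the number

$$\chi=\tfrac12(n-\dim W)(n-\dim W+1)-\dim\mathcal S \tag{4.1}$$

is nonnegative. Initially $W=\{0\}$ and $\mathcal S=\mathcal S_0$, so $\chi\le q$.

To *adjoin* a vector $w\notin W$, we replace $\mathcal S$ by a level set of $G\mapsto Gw$ of greatest dimension, and we add $w$ to $W$. The first term of (4.1) falls by $n-\dim W$. By symmetry, the differences $(G-G')w$ for $G,G'\in\mathcal S$ are orthogonal to $W$, so (D1) shows that $\chi$ does not increase. If these differences are also orthogonal to $\mathcal Z$, then $\chi$ falls by at least

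$$\dim(W+\mathcal Z)-\dim W=p-\dim(W\cap\mathcal Z). \tag{4.2}$$

We obtain one such reduction in each of a sequence of rounds.

*The start of a round.* Suppose $W\ne\mathbb R^n$. Given $a,b\in\mathbb R^n$, we define the continuous function $e(G)$ by

$$e(G)-a\in\mathcal Z,\qquad Ge(G)-b\perp\mathcal Z. \tag{4.3}$$

If $W+\mathcal Z\ne\mathbb R^n$, we take $a\notin W+\mathcal Z$ and $b=0$. Otherwise $\mathcal Z\not\subset W$, and we take $a=0$ and a nonzero $b\in\mathcal Z$ that is orthogonal to $W\cap\mathcal Z$. In both cases

$$e(G)\notin W\qquad\text{for all }G\in\mathcal S. \tag{4.4}$$

Indeed, in the second case $e\in W$ would give $e^TGe=e^Tb=0$, so $e=0$ and $b\perp\mathcal Z$. We preserve (4.4) until the last operation of the round.

Let $\theta_0=(z_0,f_0,\lambda_0)$ be given by Lemma 3. For $\ell=1,2,\dots$ we start the method at $x_1^\ell=z_0-a/\ell$. The objective is a quadratic with Hessian $G^\ell$, whose value and gradient at $x_1^\ell$ are $f_0$ and $N_0\lambda_0-b/\ell$. Its solution is

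$$z^\ell=x_1^\ell+e(G^\ell)/\ell ,$$

and its parameters tend to $(\theta_0,G)$ if $G^\ell\to G\in\mathcal S$. We pass to subsequences of $\ell$ without changing the notation.

*The stages of a round.* At stage $k\le r$ we have matrices $G^\ell\to G\in\mathcal S$ with two properties. The points $x_1^\ell,\dots,x_k^\ell$ tend to $z_0$. Their differences lie in the span of orthonormal vectors $w_1^\ell,\dots,w_{k-1}^\ell$, which converge to vectors of $W$. Any constant sequence in $\mathcal S$ serves for $k=1$.

Let $P^\ell$ be the orthogonal projector onto this span. For any $G'\in\mathcal S$, the matrices

$$G^\ell+(I-P^\ell)(G'-G)(I-P^\ell) \tag{4.5}$$

converge to $G'$. They give the same function values and gradients as $G^\ell$ at the first $k$ points. We may therefore change the limit to any member of $\mathcal S$ without changing $x_1^\ell,\dots,x_{k+1}^\ell$.

If $e$ takes only finitely many values on $\mathcal S$, we put $W'=W$ and go to the end of the round. Otherwise we arrange that each sequence $\ell(x_i^\ell-x_1^\ell)$, $i\le k+1$, converges or tends to infinity in norm. We then use (4.5) with a matrix $G'$ such that $e(G')$ differs from all the finite limits.

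For large $\ell$, the numbers $\ell\|x_i^\ell-z^\ell\|$ are now bounded away from zero for $i\le k+1$, and they are bounded above for $i=1$. Since $(\theta_0,G')$ is not bad, it follows that $k<r$ and that $x_{k+1}^\ell\to z_0$.

We choose a further orthonormal vector $w_k^\ell$ so that the enlarged span contains $x_{k+1}^\ell-x_1^\ell$, and we arrange that $w_k^\ell\to w$. If $w\in W$, we pass to stage $k+1$. If not, we put $W'=W+\operatorname{span}\{w\}$ and consider the closed set

$$\mathcal S'=\{G\in\mathcal S:\ e(G)\in W'\}.$$

If $\dim\mathcal S'=\dim\mathcal S$, we replace $\mathcal S$ by $\mathcal S'$ and go to the end of the round. Otherwise (D2) provides a compact subset of $\mathcal S\setminus\mathcal S'$ of dimension $\dim\mathcal S$. We replace $\mathcal S$ by this subset and adjoin $w$, which preserves (4.4). We then move the limit into the new set by (4.5), and pass to stage $k+1$.

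*The end of a round.* The stages stop by $k=r$, so $\dim W'$ exceeds the dimension of $W$ at the start of the round by at most $r-1$. We next restrict $\mathcal S$ so that $e$ is constant. We claim that this increases $\chi$ by at most

$$\dim(W'\cap\mathcal Z)-\dim(W\cap\mathcal Z). \tag{4.6}$$

If $e$ has finitely many values, the claim follows from (D2). In the other case, $e(G)-e(G')\in W'\cap\mathcal Z$ for all $G,G'\in\mathcal S$. For $y\in W\cap\mathcal Z$, equation (4.3) and the identity $Gy=G'y$ give

$$(Gy)^T[e(G)-e(G')]=0 .$$

These conditions do not depend on $G\in\mathcal S$. Because $G$ is positive definite on $\mathcal Z$, they have rank $\dim(W\cap\mathcal Z)$ on $W'\cap\mathcal Z$. The values of $e$ thus lie in an affine space of dimension (4.6), and (D1) proves the claim.

Finally we adjoin the constant vector $e$, which is permitted by (4.4). Equation (4.3) gives $(G-G')e\perp\mathcal Z$, so (4.2) applies. The whole round therefore reduces $\chi$ by at least $p-\dim(W'\cap\mathcal Z)$. It increases $\dim W$ by at most $r$. It also increases $\dim(W+\mathcal Z)$, unless this dimension is already $n$.

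*The total reduction.* We number the rounds $i=0,1,\dots$. At the start of round $i$ we have $\dim W\le ir$ and $\dim(W+\mathcal Z)\ge p+\min(i,m)$. Hence

$$\dim(W'\cap\mathcal Z)\le ir+r-1-\min(i,m),$$

and the round reduces $\chi$ by at least $(p-r+1)-ir+\min(i,m)$. Whenever this number is positive we have $ir<n$, so the round can be performed. Since $\chi$ is at most $q$ initially and is never negative, we conclude that $q\ge Q(p-r+1)$. □

## 5. Further Considerations

The difference between Theorems 2 and 3 cannot be removed in general. Let $m=0$, $r=2$ and $n=2s$, and partition $G^*$ into $s\times s$ blocks $G_{ij}$. Suppose that $G_{12}$ is nonsingular throughout $\mathcal K$. We put $M=G_{11}^{-1/2}G_{12}G_{22}^{-1/2}$ and define

$$X=G_{11}^{1/2}\,M(M^TM)^{-1/2}(I-M^TM)^{1/2}\,G_{22}^{1/2},\qquad \Omega=\begin{pmatrix}0&X\\-X^T&0\end{pmatrix}.$$

Block scaling and the singular value decomposition of $M$ reduce $G^*$ and $\Omega$, by the same congruence, to direct sums of the matrices

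$$\begin{pmatrix}1&\sigma\\ \sigma&1\end{pmatrix}\qquad\text{and}\qquad\sqrt{1-\sigma^2}\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad 0<\sigma<1 .$$

Hence $(\Omega^{-1}G^*)^2=-I$, and the method

$$x_2=x_1+\Omega^{-1}\nabla F(x_1),\qquad x_3=x_1+\Omega^{-1}[\nabla F(x_2)-\nabla F(x_1)]$$

is two-step superlinear. It stores the $n^2/4$ elements of $X$, which is exactly the bound of Theorem 3. A variable metric method needs $n^2/4+n/2$ numbers.

The saving over the reduced Hessian in Theorem 1 depends on the changing scalar factor in (2.7). With one fixed reduced matrix $D$ and unit steps, we would need $(I-D^{-1}A)^r=0$. This forces $D=A$, because $D^{-1}A$ is diagonalizable. Note also that Theorem 1 measures the error over complete cycles, whereas the two-step ratio in [17] tends to zero at every iteration.

Theorem 1 determines an amount of information, and it is not offered as a practical algorithm. The constant $t$ may be small, so intermediate steps may increase the error by a large factor and be rejected by a line search. We have not given an updating formula that generates $D$ and $\hat C$ from gradient differences.

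Both lower bounds use linear constraints only. They therefore remain valid if the stored numbers may depend on the Hessians of $F$ and of each $c_i$ separately. They do depend on the requirement that (1.4) hold from every nearby starting point. A method that learns along a single sequence of iterates can be superlinear on that sequence without having this property, and our theorems do not restrict its storage.
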